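\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{theorem-non}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\cond}{cond}

\begin{document}
\title{Global unique reconstruction for discretized inverse problems:\\ nonlinear restricted invertibility via subsampling}
\author{Claude}
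\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $r$ measurements are too few to determine $N$ parameters, one can freeze most of the parameters and reconstruct the rest. The existing guarantees for choosing such a subset concern the linearized problem. They give a well-conditioned Hessian at one point and do not exclude a second solution elsewhere in the admissible set.

We determine how many parameters can be reconstructed globally. Suppose that the forward map is bounded and holomorphic, and that each parameter is stably determined when it is the only unknown. Then the map is bi-Lipschitz on the whole admissible box of a coordinate subset of size $m\asymp\min\{\kappa,\sqrt{\kappa N/r}\}$, where $\kappa\lesssim r$ is an effective rank. This nonlinear version of the Bourgain--Tzafriri theorem is sharp in $\kappa$, $r$ and $N$, and its second term cannot be seen from the Hessian. For elliptic coefficient problems with reciprocal measurements, we show that the second restriction disappears. At every mesh size and every fixed contrast, a lightly pruned random subset of size proportional to an effective rank of the Hessian is recovered by a globally convergent iteration.
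\end{abstract}

\section{Introduction}\label{sec:intro}
After discretization, a PDE-based inverse problem is described by a nonlinear map $\M$ that takes $N$ parameters to $r$ observations. Given the data $\mathbf d=\M(z_*)$, the ground truth $z_*$ is usually sought by minimizing
\begin{equation}\label{eqn:loss}
\loss(z)=\tfrac12\|\M(z)-\mathbf d\|^2
\end{equation}
over a box of admissible values. The experiment fixes $r$ and the mesh fixes $N$, so that often $N\gg r$. One then chooses a \emph{mask} $\Lambda\subset[N]=\{1,\dots,N\}$ of size $m$, regards the parameters outside $\Lambda$ as known, and solves for those inside.

\subsection{Motivation and objective of this work}
Jin, Li, Nair and Stechmann \cite{JLNS} asked how large $m$ can be when the data are fixed. They studied the Hessian $\bfH$ of \eqref{eqn:loss} at the ground truth, and gave conditions on its diagonal, its spectrum and its coherence under which a random $m\times m$ principal submatrix is well conditioned. The ground truth is then an isolated minimizer of the masked problem.

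Unique reconstruction requires more. No other admissible parameter should produce the same data, and one mask should work for all values of the unknowns. A direct perturbation argument gives this only on a box that shrinks as the dimensions grow, because the nonlinear effects of $m$ parameters can add up. This leads to our question:
\begin{center}
\emph{How many parameters do fixed data determine on the whole admissible box?}
\end{center}

\subsection{Key strategy and main results}
We look for a mask on which the parameters almost stop interacting. On such a mask the loss is comparable to a sum of $m$ one-dimensional losses, so that identifiability of each parameter alone implies identifiability of all of them together.

\begin{theorem-non}[exposition of Theorems~\ref{thm:main} and~\ref{thm:sharp}]
Let $\M$ be holomorphic and bounded by $M_0$ on the unit polydisc, and let the admissible values be $[-\rho,\rho]$, with $\rho<1$. Suppose that moving a single parameter by $h$, with the others at zero, always moves the data by at least $\lambda|h|$. Put $\kappa=(N\lambda/M_0)^2$. For every
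\[
m\le c_\rho\min\bigl\{\kappa,\sqrt{\kappa N/r}\bigr\}
\]
there is a mask of size $m$ such that $\|\M(z)-\M(w)\|\ge\frac\lambda2\|z-w\|$ for all admissible $z,w$ supported on the mask. For $r\le N$, the order of $m$ cannot be improved.
\end{theorem-non}

We point out three features of this result.
\begin{enumerate}
\item In the most informative case $\kappa\asymp r$, the worst-case number of globally reconstructible parameters has order $\min\{r,\sqrt N\}$. The linear law $m\asymp r$ therefore holds for all such forward maps exactly when $N\gtrsim r^2$.
\item There is no coherence condition and no logarithmic loss, and $\rho$ need not be small. If the one-parameter problems satisfy an angle condition, the ground truth is also the only stationary point of the masked loss.
\item The restriction $m\lesssim\sqrt N$ depends on how the data are acquired. For the conductivity equation with reciprocal data, in which the sources also serve as detectors, it is absent (Theorem~\ref{thm:elliptic}). There, every mask with a well-conditioned Hessian contains a fixed proportion of indices on which uniqueness is global.
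\end{enumerate}

\subsection{Literature review}
Three lines of work are close to ours.

{\bf\emph{Parameter subset selection.}}
Choosing parameters from the columns of a sensitivity matrix is a standard step in identifiability analysis \cite{BC,PIHSS}, and \cite{JLNS} gives a probabilistic theory for it. These criteria are local. Banks and Cintr\'on-Arias \cite{BC} are explicitly pessimistic about deriving nonlocal criteria from them, and the survey \cite{HJLW} describes nonlinear extensions of randomized selection as largely open. Our results show that the pessimism is justified for general maps, but not for reciprocal elliptic data.

{\bf\emph{Inverse problems with finitely many measurements.}}
Global results usually fix the unknowns and then supply suitable measurements. Sufficiently many measurements give Lipschitz stability \cite{AS19,H19}. For identifiable analytic models, $2m+1$ generic or random measurements give uniqueness \cite{S02,APSS}. Harrach \cite{H21} constructs $m$ measurements for $m$ Robin coefficients, with a globally convergent Newton method. For prescribed electrodes and prescribed unknowns, sufficient tests are given in \cite{BH25,ZZH}. We fix the measurements, make no injectivity assumption on the full model, and prove that a large set of identifiable unknowns exists. Our proof of Theorem~\ref{thm:elliptic} uses the idea, central to \cite{H21}, of combinations of measurements whose energy concentrates on one unknown. It also uses energy comparisons of the kind developed for size estimates \cite{KSS,I98}.

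{\bf\emph{Restricted invertibility.}}
Bourgain and Tzafriri \cite{BT87} proved that a matrix $T$ with $N$ unit columns is well invertible on $cN/\|T\|^2$ coordinates; see \cite{SS12,NY} for refinements. The paper \cite{FMM} treats one-parameter families of matrices, with a subspace that moves with the parameter. We are not aware of an earlier version that gives global injectivity of a nonlinear map. Our selection uses the barrier method of Batson, Spielman and Srivastava \cite{BSS}, which was extended to updates of higher rank in \cite{CHS} and applied to upper bounds of Kashin--Tzafriri type in \cite{Y14}. We need a form of it in which the update depends on the earlier choices, so that interactions of all orders can be controlled together. The other borrowed tools are Helson's inequality \cite{He06} and the Gaussian argument behind the little Grothendieck theorem \cite{P12}.

\subsection*{Organization of the paper}
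Section~\ref{sec:main} states the general theorem and derives it from four lemmas, which are proved in Section~\ref{sec:technical}. Section~\ref{sec:examples} proves sharpness with synthetic examples and then treats the elliptic inverse problem. The appendix examines the role of reciprocity.

\section{Main results}\label{sec:main}
We fix notation in Section~\ref{sec:formulation}, state the results in Section~\ref{sec:global}, and assemble the proof in Section~\ref{sec:ingredients}.

\subsection{Problem formulation}\label{sec:formulation}
Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $c,C$ are positive absolute constants. Let $\mathbb D$ be the open unit disc. We place the known background at $z=0$ and assume that
\begin{equation}\label{eqn:assumption}
\M:\mathbb D^N\to\C^r\ \text{ is holomorphic},\qquad \|\M(z)-\M(0)\|\le M_0 .
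\end{equation}
Bounded holomorphy is a standard property of parametric PDEs \cite{CD15}. We verify it for the conductivity equation in Section~\ref{sec:elliptic}.

Fix $0<\rho<1$ and put $\gamma=(1-\sqrt\rho)^{-2}$. The admissible box of a mask is
\[
Q_\Lambda=\{z\in[-\rho,\rho]^N:\ z_i=0\text{ for }i\notin\Lambda\}.
\]
The $i$-th one-parameter problem is the curve $f_i(s)=\M(se_i)$. We use the averaged derivatives
\[
f_i[s,t]=\int_0^1f_i'(t+\theta(s-t))\,d\theta,\qquad
J[z,w]=\int_0^1\M'(w+\theta(z-w))\,d\theta ,
\]
where only the columns of the Jacobian $\M'$ indexed by $\Lambda$ are kept. Thus $f_i(s)-f_i(t)=(s-t)f_i[s,t]$, and $\M(z)-\M(w)=J[z,w](z-w)$ on $Q_\Lambda$. The masked Gauss--Newton Hessian at $z$ is $J[z,z]^*J[z,z]$.

\subsection{Global uniqueness on a mask}\label{sec:global}
The size of the mask is governed by the following quantities.

\begin{definition}\label{def:parameters}
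\emph{Sensitivities} are any numbers $\lambda_1,\dots,\lambda_N\ge0$, not all zero, such that
\[
\|f_i[s,t]\|\ge\lambda_i\qquad\text{for all }s,t\in[-\rho,\rho].
\]
The associated \emph{effective rank} and \emph{effective number of parameters} are
\[
\kappa=\frac{(\sum_i\lambda_i)^2}{M_0^2},\qquad n=\frac{\sum_i\lambda_i}{\max_i\lambda_i}.
\]
\end{definition}

Equal sensitivities give $n=N$. We will see that $\kappa\le2\gamma r$ always holds.

\begin{theorem}[nonlinear restricted invertibility]\label{thm:main}
Assume \eqref{eqn:assumption}. Let $0<\eps\le\frac12$, and let $m\ge1$ be an integer with
\begin{equation}\label{eqn:m}
m\le\frac{c}{\gamma^4}\min\Bigl\{\eps^2\kappa,\ \eps\sqrt{\kappa n/r}\Bigr\}.
\end{equation}
There is a mask $\Lambda$ of size $m$, with $\lambda_i>0$ on $\Lambda$, that has the following properties.
\begin{enumerate}
\item[(a)] For all $z,w\in Q_\Lambda$,
\[
(1-\eps)\sum_{i\in\Lambda}\|f_i(z_i)-f_i(w_i)\|^2\le\|\M(z)-\M(w)\|^2\le(1+\eps)\sum_{i\in\Lambda}\|f_i(z_i)-f_i(w_i)\|^2 .
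\]
In particular, $\|\M(z)-\M(w)\|^2\ge(1-\eps)\sum_i\lambda_i^2|z_i-w_i|^2$.
\item[(b)] At every $z\in Q_\Lambda$, the masked Gauss--Newton Hessian has spectrum in $[1-\eps,1+\eps]$ after its $i$-th row and column are divided by $\|f_i'(z_i)\|$ for each $i$.
\item[(c)] Suppose also that $\operatorname{Re}\langle f_i'(s),f_i[s,t]\rangle\ge2\eps\|f_i'(s)\|\,\|f_i[s,t]\|$ for all $i\in\Lambda$ and $s,t\in[-\rho,\rho]$. Then, for every $z_*\in Q_\Lambda$, the only stationary point of \eqref{eqn:loss} on $Q_\Lambda$, including constrained stationary points on the boundary, is $z_*$.
\end{enumerate}
\end{theorem}

Both terms in \eqref{eqn:m} are needed, even for injectivity without any stability estimate.

\begin{theorem}[sharpness]\label{thm:sharp}
For all integers $1\le k\le r\le N$ there is a real polynomial map $\M$ of degree at most two that satisfies \eqref{eqn:assumption} and Definition~\ref{def:parameters} with $n=N$ and $\kappa=ck$, but is not injective on $Q_\Lambda$ for any mask with
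\[
|\Lambda|\ge1+\rho^{-1}\min\bigl\{k,\sqrt{kN/r}\bigr\}.
\]
\end{theorem}

Theorem~\ref{thm:sharp} is proved in Section~\ref{sec:synthetic}. We add some comments on the statements.
\begin{itemize}
\item For a linear map $T$ with unit columns we may take $M_0=\sqrt N\|T\|$. Then $\kappa=N/\|T\|^2$ is the Bourgain--Tzafriri count. The second term of \eqref{eqn:m} is the cost of nonlinearity.
\item Apart from the bound \eqref{eqn:assumption}, the hypotheses involve only one parameter at a time. The mask depends on the model and the background, and not on $z_*$.
\item The ambient dimension enters \eqref{eqn:m} only through $\kappa$ and $n$. If $\kappa$ stays bounded below and $n\to\infty$ under mesh refinement, the second restriction eventually becomes inactive.
\end{itemize}

\subsection{Proof ingredients}\label{sec:ingredients}
We freeze and discard the coordinates with $\lambda_i=0$, and rescale the data so that $M_0=1$. Set
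\[
p_i=\frac{\lambda_i}{\sqrt\kappa},\qquad \delta=\frac{6\gamma}{\kappa}.
\]
Then $p$ is a probability vector with $p_i\le1/n$. Expand $\partial_i\M(z)=\sum_\beta b_{i,\beta}z^\beta$, and for $A\subset[N]\setminus\{i\}$ define
\[
\omega_\beta=\prod_{j}\frac{\rho^{\beta_j}}{\beta_j+1},\qquad
B_{i,A}=\frac1{\lambda_i^{2}}\sum_{\beta:\ (\supp\beta)\setminus\{i\}=A}\omega_\beta\, b_{i,\beta}b_{i,\beta}^*,\qquad
B_i=\sum_AB_{i,A}.
\]
The positive semidefinite matrix $B_{i,A}$ measures how the parameters in $A$ jointly change the $i$-th column of the Jacobian. The first lemma converts the bound on $\M$ into a spectral bound on these matrices.

\begin{lemma}\label{lem:coefficient}
We have $\kappa\le2\gamma r$. Moreover, there is a set $I\subset[N]$ such that
\[
\sum_{i\in I}p_i\ge\tfrac12,\qquad \sum_{i\in I}p_iB_i\preceq\delta\,\Id .
\]
\end{lemma}

Fix such a set $I$. In the linear theory each parameter contributes one direction in data space. Here it contributes all the chords of a curve, and we enclose them in an ellipsoid. The trace bound below says that different ellipsoids overlap little on average.

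\begin{lemma}\label{lem:curve}
There are matrices $0\preceq P_i\preceq\Id$, $i\in I$, such that each $v=f_i[s,t]$ with $s,t\in[-\rho,\rho]$ can be written as $v=P_i^{1/2}\xi$ with $\|\xi\|^2\le2\gamma\|v\|^2$. The matrix $\bar P=\sum_{i\in I}p_iP_i$ satisfies
\[
\|\bar P\|\le\delta,\qquad \Tr\bar P^2\le4\gamma\delta .
\]
\end{lemma}

We choose the indices one at a time, using the following matrix inequality of Gr\"onwall type.

\begin{lemma}\label{lem:barrier}
Let a matrix $\Sigma(\bs)\succeq0$ of fixed size be assigned to each sequence $\bs$ of at most $m$ distinct elements of $I$. Suppose that, for each $\bs$ of length less than $m$, the increments $\Delta_i=\Sigma(\bs,i)-\Sigma(\bs)$ are positive semidefinite. Suppose also that their mean $\bar\Delta$ under some probability distribution on $I\setminus\bs$ satisfies
\begin{equation}\label{eqn:growth}
\|\bar\Delta\|\le\frac{\|\Sigma(\bs)\|}{8m},\qquad \Tr\bar\Delta\le\frac{\Tr\Sigma(\bs)}{8m}.
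\end{equation}
Then some $\bs$ of length $m$ satisfies $\|\Sigma(\bs)\|\le4\bigl(\|\Sigma(\emptyset)\|+\frac1m\Tr\Sigma(\emptyset)\bigr)$.
\end{lemma}

One application of this lemma controls both the overlaps and the interactions. Put
\[
\tau=32m,\qquad \alpha_d=\frac{n^d}{(d+1)!\,\tau^{d+1}},\qquad
\nu_1=\tau^2\Bigl(\delta^2+\frac{4\gamma\delta}{m}\Bigr),\qquad \nu_2=\delta\Bigl(1+\frac rm\Bigr).
\]

\begin{lemma}\label{lem:selection}
If $1\le m\le n/4$, there is $\Lambda\subset I$ of size $m$ with the following two properties.
\begin{enumerate}
\item[(i)] The block matrix indexed by $\Lambda\times\Lambda$, with blocks $P_i^{1/2}P_k^{1/2}$ for $i\ne k$ and zero diagonal blocks, has norm at most $2\sqrt{8\nu_1}$.
\item[(ii)] $\displaystyle\sum_{i\in\Lambda}\ \sum_{\emptyset\ne A\subset\Lambda\setminus\{i\}}\alpha_{|A|}B_{i,A}\preceq8\nu_2\,\Id$.
\end{enumerate}
\end{lemma}

The four lemmas are proved in Section~\ref{sec:technical}. We now deduce the main theorem.

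\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\kappa\le2\gamma r$, condition \eqref{eqn:m} with $c$ small gives
\[
m\le\min\{\kappa,r\},\qquad \chi:=\gamma m\tau/n\le\tfrac12 .
\]
In particular $m\le n/4$. Take $\Lambda$ from Lemma~\ref{lem:selection}. For $z,w,z',w'\in Q_\Lambda$ and $x,x'\in\C^\Lambda$, write
\[
v_i=f_i[z_i,w_i],\quad v_i'=f_i[z_i',w_i'],\qquad
\mathcal N^2=\sum_{i\in\Lambda}\|x_iv_i\|^2,\quad \mathcal N'^2=\sum_{i\in\Lambda}\|x_i'v_i'\|^2 .
\]
We will prove that
\begin{equation}\label{eqn:master}
\Bigl|\bigl\langle J[z,w]x,J[z',w']x'\bigr\rangle-\sum_{i\in\Lambda}\langle x_iv_i,x_i'v_i'\rangle\Bigr|\le\eps\,\mathcal N\mathcal N'.
\end{equation}

\emph{Step 1: the curves are almost orthogonal.} Lemma~\ref{lem:curve} and Lemma~\ref{lem:selection}(i) give
\begin{equation}\label{eqn:orthogonal}
\Bigl|\sum_{i\ne k}\langle x_iv_i,x_k'v_k'\rangle\Bigr|\le\eps_1\mathcal N\mathcal N',\qquad
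\eps_1=4\gamma\sqrt{8\nu_1}\le C\gamma^2\sqrt{m/\kappa}.
\end{equation}
In particular $\|\sum_ix_iv_i\|^2\le(1+\eps_1)\mathcal N^2$, and likewise for the primed quantities.

\emph{Step 2: the interactions are small.} For $z\in Q_\Lambda$ and $i\in\Lambda$,
\[
\partial_i\M(z)-f_i'(z_i)=\sum_{\emptyset\ne A\subset\Lambda\setminus\{i\}}\ \sum_{\beta:\ (\supp\beta)\setminus\{i\}=A}b_{i,\beta}z^\beta .
\]
For fixed $A$, the sum of $|z^\beta|^2/\omega_\beta$ over these $\beta$ is at most $(\sum_{k\ge0}(k+1)\rho^k)^{|A|+1}\le\gamma^{|A|+1}$. By Cauchy--Schwarz, for every $y\in\C^r$,
\[
\lambda_i^{-2}\bigl|\langle\partial_i\M(z)-f_i'(z_i),y\rangle\bigr|^2\le\Theta\sum_{\emptyset\ne A\subset\Lambda\setminus\{i\}}\alpha_{|A|}\langle B_{i,A}y,y\rangle ,
\]
where
\[
\Theta=\sum_{d\ge1}\binom md\frac{\gamma^{d+1}}{\alpha_d}\le\gamma\tau\sum_{d\ge1}(d+1)\chi^d\le6\gamma\tau\chi .
\]
Sum over $i$ and use Lemma~\ref{lem:selection}(ii). It follows that the matrix with columns $\lambda_i^{-1}(\partial_i\M(z)-f_i'(z_i))$, $i\in\Lambda$, has norm at most $\eps_2$, where
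\[
\eps_2^2=8\Theta\nu_2\le C\gamma^3\,\frac{m^2r}{\kappa n}.
\]
This holds at every point of the convex set $Q_\Lambda$. Averaging along a segment and using $\lambda_i\le\|v_i\|$, we obtain
\begin{equation}\label{eqn:interaction}
\Bigl\|J[z,w]x-\sum_{i\in\Lambda}x_iv_i\Bigr\|\le\eps_2\,\mathcal N .
\end{equation}

\emph{Step 3: conclusion.} By \eqref{eqn:orthogonal} and \eqref{eqn:interaction}, the left side of \eqref{eqn:master} is at most
\[
\bigl(\eps_1+2\eps_2\sqrt{1+\eps_1}+\eps_2^2\bigr)\mathcal N\mathcal N' .
\]
For $c$ small, \eqref{eqn:m} gives $\eps_1\le\eps/2$ and $\eps_2\le\eps/8$. This proves \eqref{eqn:master}.

Part (a) is the case $(z',w')=(z,w)$ and $x=x'=z-w$. Part (b) is the case $z=w=z'=w'$ and $x=x'$. For (c), let $z\ne z_*$ and apply \eqref{eqn:master} to the pairs $(z,z)$ and $(z,z_*)$, with
\[
x'=z-z_*,\qquad x_i=x_i'\,\|v_i'\|/\|v_i\| .
\]
Then $\mathcal N=\mathcal N'>0$ and $x_ix_i'\ge0$. The derivative of the loss at $z$ in the direction $x$ equals
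\[
\operatorname{Re}\bigl\langle J[z,z]x,J[z,z_*]x'\bigr\rangle\ge(2\eps-\eps)\mathcal N^2>0 .
\]
A small step in the direction $-x$ moves each coordinate towards that of $z_*$, so it stays in $Q_\Lambda$. Hence $z$ is not stationary.
\end{proof}

\begin{remark}
The mask of Theorem~\ref{thm:main} comes from a greedy procedure that uses Taylor coefficients of all orders. We regard it as an existence result and make no claim about its computational cost. The selection in Theorem~\ref{thm:elliptic} is much simpler.
\end{remark}

\section{Details of the proofs}\label{sec:technical}
The four subsections below prove the four lemmas in turn.

\subsection{Coefficient bound, Lemma~\ref{lem:coefficient}}
We use Helson's inequality \cite{He06}. If $h=\sum_\beta h_\beta z^\beta$ is holomorphic near the closed unit polydisc, then
\begin{equation}\label{eqn:helson}
\Bigl(\sum_\beta\frac{|h_\beta|^2}{\prod_j(\beta_j+1)}\Bigr)^{1/2}\le\int_{\mathbb T^N}|h| ,
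\end{equation}
where the torus $\mathbb T^N$ carries its Haar probability measure.

\begin{proof}[Proof of Lemma~\ref{lem:coefficient}]
For $y\in\C^r$ let $g=\langle\M-\M(0),y\rangle$, so that $|g|\le\|y\|$. For $z\in\sqrt\rho\,\mathbb T^N$ and $u\in\mathbb T^N$, apply Cauchy's estimate to $\zeta\mapsto g(z+\zeta u)$ on $|\zeta|<1-\sqrt\rho$. Optimizing over $u$ gives $\sum_i|\partial_ig(z)|\le\sqrt\gamma\,\|y\|$. We integrate in $z$ and apply \eqref{eqn:helson} to each function $(\partial_ig)(\sqrt\rho\,\cdot)$. The result is
\begin{equation}\label{eqn:l1}
\sum_i\lambda_i\langle B_iy,y\rangle^{1/2}\le\sqrt\gamma\,\|y\| .
\end{equation}

Let $Y\succeq0$ have trace one, and let $y$ be a circular complex Gaussian vector with covariance $Y$. Put $\phi_i=\langle B_iy,y\rangle^{1/2}$. Then $\phi_i^2$ is a nonnegative combination of independent exponential variables, so $\E\phi_i^4\le2(\E\phi_i^2)^2$. H\"older's inequality now gives $\E\phi_i^2\le2(\E\phi_i)^2$. Taking expectations in \eqref{eqn:l1}, we find
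\begin{equation}\label{eqn:density}
\sum_i\lambda_i\sqrt{\Tr(B_iY)}\le\sqrt{2\gamma}.
\end{equation}
Since $\Tr B_i\ge\|f_i'(0)\|^2/\lambda_i^2\ge1$, the choice $Y=\Id/r$ proves $\kappa\le2\gamma r$.

Next consider $\sum_i\lambda_i^2\Tr(B_iY)/\pi_i$ for $\pi$ in the compact convex set $\{\pi:\pi_i\ge p_i,\ \sum_i\pi_i\le2\}$. This expression is continuous, convex in $\pi$ and linear in $Y$. For each $Y$, \eqref{eqn:density} shows that the choice
\[
\pi_i=p_i+\lambda_i\sqrt{\Tr(B_iY)/(2\gamma)}
\]
is admissible and gives a value of at most $2\gamma$. By the minimax theorem, a single $\pi$ does so for all $Y$. That is,
\[
\sum_i\frac{\lambda_i^2}{\pi_i}B_i\preceq2\gamma\,\Id .
\]
Let $I=\{i:\pi_i\le3p_i\}$. Outside $I$ we have $p_i<(\pi_i-p_i)/2$, so these indices have total mass at most $1/2$. On $I$ we have $\lambda_i^2/\pi_i\ge\kappa p_i/3$, which gives $\sum_{i\in I}p_iB_i\preceq(6\gamma/\kappa)\Id$.
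\end{proof}

\subsection{Overlap of the curves, Lemma~\ref{lem:curve}}
The matrices $P_i$ may have large trace. What keeps $\Tr\bar P^2$ small is the geometric decay of the Taylor series of $f_i'$ on $[-\rho,\rho]$.

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
For $k\ge0$ let $u_{i,k}=\lambda_i^{-1}\sqrt{\rho^k/(k+1)}\;b_{i,ke_i}$, so that $\sum_ku_{i,k}u_{i,k}^*=B_{i,\emptyset}\preceq B_i$. Let $V_i:\ell^2\to\C^r$ have columns $\rho^{k/4}u_{i,k}$, and set
\[
T_i=V_iV_i^*=\sum_{k\ge0}\rho^{k/2}u_{i,k}u_{i,k}^*,\qquad P_i=T_i(\Id+T_i)^{-1}.
\]
For $|s|\le\rho$ we have $f_i'(s)=V_i\zeta$, where $\zeta_k=\lambda_i\sqrt{k+1}\,\rho^{-3k/4}s^k$ and
\[
\|\zeta\|^2\le\lambda_i^2\sum_{k\ge0}(k+1)\rho^{k/2}=\gamma\lambda_i^2 .
\]
By averaging and the polar decomposition of $V_i$, each $v=f_i[s,t]$ is of the form $T_i^{1/2}\eta$ with $\|\eta\|^2\le\gamma\lambda_i^2\le\gamma\|v\|^2$. The vector $\xi=(\Id+T_i)^{1/2}\eta$ satisfies $P_i^{1/2}\xi=v$ and $\|\xi\|^2=\|\eta\|^2+\|v\|^2\le2\gamma\|v\|^2$.

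Since $P_i\preceq T_i\preceq B_i$, Lemma~\ref{lem:coefficient} gives $\|\bar P\|\le\delta$. For the trace bound, fix an integer $j\ge1$. Let $E$ be the spectral projection of $\bar P$ for the interval $[2\delta\rho^{j/2},\infty)$. Let $E_i$ be the projection onto the vectors in the range of $E$ that are orthogonal to $u_{i,0},\dots,u_{i,j-1}$. The projection $E-E_i$ has rank at most $j$, so
\[
\Tr(EP_i)\le j+\Tr(E_iT_i)\le j+\rho^{j/2}\Tr(EB_i).
\]
Summing with the weights $p_i$, $i\in I$, gives
\[
\Tr(E\bar P)\le j+\delta\rho^{j/2}\Tr E\le j+\tfrac12\Tr(E\bar P).
\]
Hence the eigenvalues of $\bar P$ that are at least $2\delta\rho^{j/2}$ have sum at most $2j$. Each nonzero eigenvalue lies in $[2\delta\rho^{j/2},2\delta\rho^{(j-1)/2})$ for some $j\ge1$. Therefore
\[
\Tr\bar P^2\le\sum_{j\ge1}2\delta\rho^{(j-1)/2}\cdot2j=4\gamma\delta .\qedhere
\]
\end{proof}

\subsection{Barrier bound, Lemma~\ref{lem:barrier}}
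For $0\preceq X\prec\Id$ we use the potential $\Psi(X)=\Tr\bigl(X(\Id-X)^{-1}\bigr)$. It is convex, its gradient is $(\Id-X)^{-2}$, and $\Psi(X)\ge\Tr X$.

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
If $\Sigma(\emptyset)=0$, then by \eqref{eqn:growth} we can choose a zero increment at every step. Otherwise, rescale so that $\|\Sigma(\emptyset)\|+\frac1m\Tr\Sigma(\emptyset)=\frac12$, and put $\theta=1/(2m)$. We construct sequences $\bs_k$ of length $k=0,\dots,m$ such that
\begin{equation}\label{eqn:invariant}
X_k:=(1-\theta)^k\Sigma(\bs_k)\prec\Id,\qquad \Psi(X_k)\le m+k .
\end{equation}
Since $(1-\theta)^m\ge\frac12$, the case $k=m$ gives $\|\Sigma(\bs_m)\|\le2$, as required. The case $k=0$ holds because $\|X_0\|\le\frac12$ and $\Psi(X_0)\le2\Tr X_0\le m$.

Assume \eqref{eqn:invariant} for some $k<m$, and set
\[
X=(1-\theta)X_k,\qquad R=(\Id-X)^{-1},\qquad q=\Tr(XR^2),\qquad Z_i=(1-\theta)^{k+1}\Delta_i .
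\]
As $X_k-X\succeq\theta X$, convexity gives
\begin{equation}\label{eqn:drop}
\Psi(X)+\theta q\le\Psi(X_k)\le2m .
\end{equation}
By \eqref{eqn:growth}, the mean $\bar Z$ of the $Z_i$ satisfies $\|\bar Z\|\le1/(8m)$ and $\Tr\bar Z\le\Tr X/(8m)\le\frac14$. The identities $R=\Id+XR$ and $R^2=R+XR^2$ then give
\[
\Tr(R\bar Z)\le\frac14+\frac{\Psi(X)}{8m}\le\frac12,\qquad
\Tr(R^2\bar Z)\le\frac12+\frac q{8m}\le\frac{1+\theta q}2 .
\]
So some $i\in I\setminus\bs_k$ satisfies
\[
\Tr(RZ_i)+\frac{\Tr(R^2Z_i)}{1+\theta q}\le1 .
\]
Set $\bs_{k+1}=(\bs_k,i)$, so that $X_{k+1}=X+Z_i$. If $Z_i=0$, then \eqref{eqn:invariant} for $k+1$ is immediate. Otherwise $\Tr(RZ_i)<1$, and so $X+Z_i\prec\Id$. The Woodbury formula gives
\[
\Psi(X+Z_i)-\Psi(X)=\Tr\Bigl(RZ_i^{1/2}\bigl(\Id-Z_i^{1/2}RZ_i^{1/2}\bigr)^{-1}Z_i^{1/2}R\Bigr)\le\frac{\Tr(R^2Z_i)}{1-\Tr(RZ_i)}\le1+\theta q .
\]
With \eqref{eqn:drop}, this yields $\Psi(X_{k+1})\le\Psi(X_k)+1$.
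\end{proof}

\subsection{Selection of the mask, Lemma~\ref{lem:selection}}
We place each of the two matrices to be bounded at the head of a finite chain. The mean increment of each member of a chain is controlled by the next member. The direct sum of all members then satisfies \eqref{eqn:growth}.

\begin{proof}[Proof of Lemma~\ref{lem:selection}]
Let $\bs=(i_1,\dots,i_k)$, which we also regard as a set. By the \emph{weighted increment} of a matrix $Y(\bs)$ we mean
\[
\sum_{i\in I\setminus\bs}p_i\bigl(Y(\bs,i)-Y(\bs)\bigr).
\]

\emph{The overlap chain.} Let $W_\bs=[P_{i_1}^{1/2},\dots,P_{i_k}^{1/2},0,\dots,0]\in\C^{r\times mr}$. Let $L_\bs\in\C^{mr\times mr}$ have $(a,b)$ block $P_{i_a}^{1/2}P_{i_b}^{1/2}$ for $b<a\le k$, and zero blocks elsewhere. Define
\[
Y_0=L_\bs^*L_\bs,\qquad Y_1=\tau\bar P^{1/2}W_\bs W_\bs^*\bar P^{1/2},\qquad Y_2=\tau^2\bar P^2 .
\]
Appending $i$ fills one block row of $L_\bs$ with $P_i^{1/2}W_\bs$. The three increments are therefore
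\[
W_\bs^*P_iW_\bs,\qquad \tau\bar P^{1/2}P_i\bar P^{1/2},\qquad 0 .
\]
The weighted increment of $Y_0$ is at most $W_\bs^*\bar PW_\bs$, which has the same nonzero eigenvalues as $Y_1/\tau$. The weighted increment of $Y_1$ is at most $Y_2/\tau$. Let $\Sigma_1=Y_0\oplus Y_1\oplus Y_2$. At the empty sequence only $Y_2$ is nonzero, so Lemma~\ref{lem:curve} gives
\begin{equation}\label{eqn:initial1}
\|\Sigma_1(\emptyset)\|+\tfrac1m\Tr\Sigma_1(\emptyset)\le\nu_1 .
\end{equation}

\emph{The interaction chain.} For $D\subset I$ let $C_D=\alpha_{|D|-1}\sum_{i\in D}B_{i,D\setminus\{i\}}$ if $|D|\ge2$, and $C_D=0$ otherwise. Write $p^E=\prod_{l\in E}p_l$, and for $j\ge0$ define
\[
F_j(\bs)=j!\,\tau^j\sum_{D\subset I}\ \sum_{\substack{E\subset D,\ |E|=j\\ D\setminus E\subset\bs}}p^E\,C_D .
\]
Then $F_j=0$ for $j>|I|$, and $F_0(\bs)$ is the matrix in (ii) for the mask $\bs$.

Appending $i\notin\bs$ adds to $F_j$ the terms $(D,E)$ with $i\in D\setminus E$ and $D\setminus(E\cup\{i\})\subset\bs$. For each such term, $(D,E\cup\{i\})$ is a term of $F_{j+1}(\bs)$. Each term of $F_{j+1}(\bs)$ arises in this way from at most $j+1$ indices $i$. Hence the increments of $F_j$ are positive semidefinite, and its weighted increment is at most $F_{j+1}(\bs)/\tau$.

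At the empty sequence only the terms with $E=D$ occur. Thus $F_0(\emptyset)=F_1(\emptyset)=0$. For $d\ge1$, the bound $p_l\le1/n$ gives
\[
F_{d+1}(\emptyset)=n^d\sum_{i\in I}p_i\sum_{\substack{A\subset I\setminus\{i\}\\ |A|=d}}p^AB_{i,A}\ \preceq\ \sum_{i\in I}p_i\sum_{|A|=d}B_{i,A}.
\]
By Lemma~\ref{lem:coefficient}, the sum of these $r\times r$ matrices over $d$ is at most $\delta\,\Id$. So $\Sigma_2=\bigoplus_{j=0}^{|I|}F_j$ satisfies
\begin{equation}\label{eqn:initial2}
\|\Sigma_2(\emptyset)\|+\tfrac1m\Tr\Sigma_2(\emptyset)\le\nu_2 .
\end{equation}

\emph{Joint selection.} Let $\Sigma=\nu_1^{-1}\Sigma_1\oplus\nu_2^{-1}\Sigma_2$. We have shown that the weighted increment of $\Sigma$ has norm at most $\|\Sigma(\bs)\|/\tau$ and trace at most $\Tr\Sigma(\bs)/\tau$. Moreover,
\[
\sum_{i\in I\setminus\bs}p_i\ge\frac12-\frac mn\ge\frac14 ,
\]
so normalizing $p$ on $I\setminus\bs$ costs a factor of at most $4$. Since $4/\tau=1/(8m)$, condition \eqref{eqn:growth} holds.

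Lemma~\ref{lem:barrier}, with \eqref{eqn:initial1} and \eqref{eqn:initial2}, gives a sequence $\bs$ of length $m$ with $\|\Sigma(\bs)\|\le8$. Thus $\|F_0(\bs)\|\le8\nu_2$, which is (ii). Also $\|L_\bs\|^2\le8\nu_1$, and the matrix in (i) is $L_\bs+L_\bs^*$.
\end{proof}

\section{Examples}\label{sec:examples}
We first construct maps for which Theorem~\ref{thm:main} is optimal. We then turn to the conductivity equation, the model considered in \cite{JLNS}.

\subsection{Synthetic examples}\label{sec:synthetic}
The obstruction behind the second term of \eqref{eqn:m} is that the other parameters in the mask can combine to make one parameter invisible.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We give one example for each term of the minimum. It is enough to obtain $\kappa\ge ck$, because $M_0$ may be increased.

For the first term, partition $[N]$ into $k$ nonempty sets $I_1,\dots,I_k$ of size at most $2N/k$. Let $\M_j(z)=\sum_{i\in I_j}z_i$ for $j\le k$, and let the other components vanish. We may take $\lambda_i=1$ and $M_0^2=2N^2/k$, so $\kappa=k/2$. A mask with more than $k$ elements contains two indices from the same set, and then $\M$ is not injective on $Q_\Lambda$.

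For the second term, partition $[N]$ into $r$ nonempty sets $I_1,\dots,I_r$ of size at most $2N/r$. Let $U$ be a strictly lower triangular $N\times N$ matrix with $U_{il}=\pm N^{-1/2}$ for $l<i$ and $\|U\|\le C$. Independent random signs give such a matrix with positive probability, because an $N\times N$ matrix with independent centered entries bounded by one has expected norm $O(\sqrt N)$ \cite[Section~4.4]{V18}. With $\theta=\sqrt{k/r}$, define
\begin{equation}\label{eqn:quadratic}
\M_j(z)=\sum_{i\in I_j}z_i\bigl(\theta+(Uz)_i\bigr),\qquad j=1,\dots,r.
\end{equation}
On $\mathbb D^N$, Cauchy--Schwarz gives
\[
\|\M(z)\|^2\le\frac{2N}r\|\theta\one+Uz\|^2\le\frac{2(1+C)^2N^2}r .
\]
For $i\in I_j$ we have $f_i(s)=\theta se_j$. Hence we may take $\lambda_i=\theta$, which gives $n=N$ and $\kappa\ge ck$.

Suppose that $|\Lambda|\ge1+\theta\sqrt N/\rho$, and let $i=\max\Lambda$. For $l\in\Lambda\setminus\{i\}$ choose the admissible values
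\[
z_l=-\frac{\theta\sqrt N}{|\Lambda|-1}\sign U_{il}.
\]
Then $\theta+(Uz)_i=0$. The variable $z_i$ does not occur in $(Uz)_l$ for any $l\le i$, and $z_l=0$ for $l>i$. So $\M(z)$ does not depend on $z_i\in[-\rho,\rho]$.
\end{proof}

The Gauss--Newton Hessian of \eqref{eqn:quadratic} at the background has $\theta^2\Id_r$ as a principal submatrix. For $k=r=N$ it is the identity. Even so, only $O(\sqrt N/\rho)$ parameters can be determined on the whole box.

\subsection{Elliptic inverse problem}\label{sec:elliptic}
Let $\Omega$ be a bounded Lipschitz domain, and let the background $\sigma_0$ be measurable and bounded between two positive constants. Let $\Omega_1,\dots,\Omega_N\subset\Omega$ be disjoint measurable pixels. The conductivity equals $t_i\sigma_0$ on $\Omega_i$ and $\sigma_0$ elsewhere. Work in $\mathcal V=H_0^1(\Omega)$ for interior sources, or in $\mathcal V=H^1(\Omega)/\R$ for boundary currents, and put
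\[
a(u,v)=\int_\Omega\sigma_0\nabla u\cdot\nabla v,\qquad a_i(u,v)=\int_{\Omega_i}\sigma_0\nabla u\cdot\nabla v,\qquad a_t=a+\sum_i(t_i-1)a_i .
\]
A source $S_j\in\mathcal V^*$ produces the solution $u_j(t)$ of $a_t(u_j(t),\cdot)=S_j$.

We use only that $a$ is the inner product of a Hilbert space, and that the $a_i$ are symmetric positive semidefinite forms with $\sum_ia_i\preceq a$. The results therefore also cover conforming finite element discretizations and resistor networks.

\medskip\noindent\textbf{Arbitrary source--detector pairs.}
Suppose that the data are $r$ readings $S_{j'}(u_j(t))$, with all sources and detectors of unit norm in the dual of $(\mathcal V,a)$. Substitute
\[
t_i=\frac{1+\rho z_i}{1-\rho z_i}.
\]
On $\mathbb D^N$ we have $\operatorname{Re}t_i\ge(1-\rho)/(1+\rho)$. The Lax--Milgram lemma then gives \eqref{eqn:assumption} with $M_0=C_\rho\sqrt r$. The interval $[-\rho,\rho]$ corresponds to $t_i\in[1/K,K]$, where the contrast $K=(1+\rho^2)/(1-\rho^2)$ can be arbitrarily large. So Theorem~\ref{thm:main} applies with no regularity assumption on the background.

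If each $a_i$ has rank one, as for the edges of a finite difference network, the sensitivities are explicit. In the variable $t$, the Sherman--Morrison formula gives
\[
\M(\one+(s-1)e_i)=\M(\one)+\frac{s-1}{1+(s-1)y_i}\,\partial_i\M(\one)\qquad\text{for some }y_i\in[0,1].
\]
Each curve is thus a straight segment, and the angle condition in part (c) holds. We may take $\lambda_i=c_\rho\sqrt{\bfH_{ii}}$, where $\bfH$ is the Gauss--Newton Hessian at the background $t=\one$.

\medskip\noindent\textbf{Reciprocal data.}
Now suppose that the sources are divided into groups, and that $S_{j'}(u_j(t))$ is measured whenever $j$ and $j'$ belong to the same group, including $j=j'$. Groups of size one give energy measurements. A single group gives the full transfer matrix, as in impedance tomography.

We arrange the data in a symmetric block diagonal matrix $\M(t)$ and use the Frobenius inner product. Differentiating the equation gives $\partial_i\M(t)=-G_i(t)$, where $G_i(t)\succeq0$ is block diagonal with entries $a_i(u_j(t),u_{j'}(t))$. Hence
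\[
\bfH_{ki}=\langle G_k(\one),G_i(\one)\rangle\ge0 .
\]
For any nonempty set $I$ of candidate pixels with $\bfH_{kk}>0$ on $I$, define
\[
\kappa_I=|I|^2\Bigl(\sum_{k,i\in I}\frac{\bfH_{ki}}{\bfH_{kk}}\Bigr)^{-1}.
\]
For a contrast $K>1$, let $\Gamma=1+K^2$ and $R_\Lambda=\{t\in[1/K,K]^N:t_i=1\text{ for }i\notin\Lambda\}$.

\begin{theorem}[linear law for reciprocal data]\label{thm:elliptic}
Let $\Lambda_0$ be a uniformly random subset of $I$ of size $m$. The pruning rule \eqref{eqn:prune} below, which does not depend on the ground truth, gives a mask $\Lambda\subset\Lambda_0$ with
\begin{equation}\label{eqn:deleted}
\E|\Lambda_0\setminus\Lambda|\le32\Gamma^8\,\frac{m^2}{\kappa_I}.
\end{equation}
Whenever $\Lambda$ is nonempty, it has the following properties.
\begin{enumerate}
\item[(a)] For all $t,t'\in R_\Lambda$,
\[
\|\M(t)-\M(t')\|_F\ge\frac{\min_{k\in\Lambda}\sqrt{\bfH_{kk}}}{8\Gamma^2}\,\|t-t'\|_\infty .
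\]
\item[(b)] For any data $\mathbf d$, the simultaneous update
\[
t_k\ \longmapsto\ \operatorname{proj}_{[1/K,K]}\Bigl(t_k+\frac{\langle G_k(\one),\M(t)-\mathbf d\rangle}{4\Gamma^2\,\bfH_{kk}}\Bigr),\qquad k\in\Lambda,
\]
is a contraction of $R_\Lambda$ in the maximum norm, with factor $1-1/(32\Gamma^4)$. If $\mathbf d=\M(t_*)$ with $t_*\in R_\Lambda$, the iterates converge to $t_*$ from every starting point in $R_\Lambda$.
\end{enumerate}
\end{theorem}

By Markov's inequality, if $m\le\eta^2\kappa_I/(32\Gamma^8)$, then with probability at least $1-\eta$ no more than $\eta m$ indices are removed. The constant in (a) is optimal up to the factor $8\Gamma^2$, as one sees by perturbing a single pixel.

To compare with the local theory, let $\bfH_I$ be the principal submatrix on $I$. Since $\sum_{k,i\in I}\bfH_{ki}\le|I|\,\|\bfH_I\|$, we have
\begin{equation}\label{eqn:comparison}
\kappa_I\ge\frac{|I|\min_{k\in I}\bfH_{kk}}{\|\bfH_I\|}\ge\frac{|I|}{\cond(\bfH_I)}.
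\end{equation}
For $I=[N]$, the middle quantity is $\ell\Tr\bfH/\|\bfH\|$ in the notation of \cite{JLNS}. Up to a constant depending on $K$, this covers the first of the two restrictions on $m$ imposed there. Their second restriction, which involves the coherence and $\log r$, is replaced by pruning. The last inequality in \eqref{eqn:comparison} shows that any mask $I$ with an invertible Hessian contains a globally identifiable subset of size at least $c_K|I|/\cond(\bfH_I)$.

\begin{proof}[Proof of Theorem~\ref{thm:elliptic}]
\emph{Step 1: a combination of sources for each pixel.} Fix $k\in I$. Write $G_k(\one)=\sum_lg_lg_l^\top$, with each vector $g_l$ supported in one group. Let $U(t)$ be the tuple with components $U_l(t)=\sum_j(g_l)_ju_j(t)$. For such tuples define
\[
|U|^2=\sum_la(U_l,U_l),\qquad |U|_i^2=\sum_la_i(U_l,U_l),\qquad |U|_D^2=\sum_{i\in D}|U|_i^2\le|U|^2 .
\]
Then
\begin{equation}\label{eqn:energy}
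\langle G_k(\one),G_i(t)\rangle=|U(t)|_i^2 .
\end{equation}

Suppose that $t,t'\in[1/K,K]^N$ differ only on $D$. Subtracting the two equations gives
\[
a_t(U_l(t)-U_l(t'),\cdot)=\sum_{i\in D}(t_i'-t_i)\,a_i(U_l(t'),\cdot).
\]
Differentiating gives $a_t(\partial_kU_l(t),\cdot)=-a_k(U_l(t),\cdot)$. Test these identities with $U_l(t)-U_l(t')$ and $\partial_kU_l(t)$, respectively, and use $a_t\succeq a/K$ and $|t_i-t_i'|\le K$. We obtain
\begin{equation}\label{eqn:compare}
|U(t)-U(t')|\le K^2|U(t')|_D,\qquad |\partial_kU(t)|\le K|U(t)|_k .
\end{equation}

\emph{Step 2: pruning.} For $s\in[1/K,K]$ let $U^s=U(\one+(s-1)e_k)$. Applying \eqref{eqn:compare} with $D=\{k\}$, in both directions, gives
\begin{equation}\label{eqn:self}
\Gamma^{-1}\sqrt{\bfH_{kk}}\le|U^s|_k\le\Gamma\sqrt{\bfH_{kk}} .
\end{equation}
Define $h_{ki}=\max_s|U^s|_i^2$, a quantity that involves perturbations of a single pixel only. The fundamental theorem of calculus and Cauchy--Schwarz give
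\[
h_{ki}\le2\bfH_{ki}+2K\int_{1/K}^K|\partial_sU^s|_i^2\,ds .
\]
Summing over $i$ and using \eqref{eqn:compare} and \eqref{eqn:self}, we find
\begin{equation}\label{eqn:rowsum}
\sum_{i\in I}h_{ki}\le2\sum_{i\in I}\bfH_{ki}+2K^4\Gamma^2\bfH_{kk}\le4\Gamma^4\sum_{i\in I}\bfH_{ki}.
\end{equation}
Having defined $h_{ki}$ for every $k\in I$, we set
\begin{equation}\label{eqn:prune}
\Lambda=\Bigl\{k\in\Lambda_0:\ \sum_{i\in\Lambda_0\setminus\{k\}}h_{ki}\le\frac{\bfH_{kk}}{8\Gamma^4}\Bigr\}.
\end{equation}
The number of removed indices is at most $8\Gamma^4\sum h_{ki}/\bfH_{kk}$, summed over ordered pairs of distinct elements $k,i\in\Lambda_0$. A given pair lies in $\Lambda_0$ with probability at most $m^2/|I|^2$. Together with \eqref{eqn:rowsum}, this proves \eqref{eqn:deleted}.

\emph{Step 3: diagonal dominance on the whole box.} Let $t\in R_\Lambda$ and $k\in\Lambda$, and put $D=\Lambda\setminus\{k\}$ and $s=t_k$. By \eqref{eqn:prune}, $|U^s|_D^2\le\bfH_{kk}/(8\Gamma^4)$. We now change all the pixels of $D$ at once. By \eqref{eqn:compare},
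\[
|U(t)|_D^2\le\Gamma^2|U^s|_D^2\le\frac{\bfH_{kk}}{8\Gamma^2},\qquad
|U(t)-U^s|_k\le K^2|U^s|_D\le\frac{\sqrt{\bfH_{kk}}}{2\Gamma}.
\]
In view of \eqref{eqn:energy} and \eqref{eqn:self}, the matrix with nonnegative entries $\mathbf A_{ki}(t)=\langle G_k(\one),G_i(t)\rangle/\bfH_{kk}$, $k,i\in\Lambda$, satisfies
\begin{equation}\label{eqn:dominance}
\frac1{4\Gamma^2}\le\mathbf A_{kk}(t)\le4\Gamma^2,\qquad \sum_{i\in\Lambda\setminus\{k\}}\mathbf A_{ki}(t)\le\frac1{8\Gamma^2}.
\end{equation}
The same bounds hold for the average $\bar{\mathbf A}$ of $\mathbf A$ along the segment between any $t,t'\in R_\Lambda$, and
\[
\frac{\langle G_k(\one),\M(t)-\M(t')\rangle}{\bfH_{kk}}=-\bigl(\bar{\mathbf A}(t-t')\bigr)_k .
\]

For (a), choose $k$ with $|t_k-t_k'|=\|t-t'\|_\infty$. The right side has absolute value at least $\|t-t'\|_\infty/(8\Gamma^2)$. The left side has absolute value at most $\|\M(t)-\M(t')\|_F/\sqrt{\bfH_{kk}}$.

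For (b), the difference of two updates before projection is $(\Id-\bar{\mathbf A}/(4\Gamma^2))(t-t')$. By \eqref{eqn:dominance}, the absolute row sums of this matrix are at most $1-1/(32\Gamma^4)$. The projection does not increase distances. Finally, $t_*$ is a fixed point when $\mathbf d=\M(t_*)$.
\end{proof}

\section{Conclusions}
For bounded holomorphic forward maps with equal sensitivities, fixed data determine on the order of $\min\{\kappa,\sqrt{\kappa N/r}\}$ suitably chosen parameters on the whole admissible box, and in the worst case no more. The count predicted by linearization is thus always attained when $N\gtrsim r\kappa$. Below that threshold it can fail, even if the Hessian is the identity. For elliptic problems with reciprocal data, the prediction of the Hessian is attained at every mesh size, up to a factor depending only on the contrast.

As in \cite{JLNS}, the parameters outside the mask are assumed known. We have not optimized the dependence of the constants on $\rho$ and $K$. Two questions remain open. One is whether random sampling with simple pruning attains the bound of Theorem~\ref{thm:main}. The other is whether $m\asymp\kappa$ is always possible when uniqueness is required only for one prescribed ground truth.

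\appendix
\section{The role of reciprocity}
Symmetry and coercivity of the forms $a_t$ do not suffice for Theorem~\ref{thm:elliptic} when the detectors differ from the sources. We show this with a finite-dimensional system.

Let $N$ be a power of two, and let $U$ be the normalized Sylvester--Hadamard matrix. It is symmetric and orthogonal, with entries $\pm N^{-1/2}$. Put $Y=(2\Id+U)/8$, so that $\frac18\Id\preceq Y\preceq\frac38\Id$. On $\mathcal V=\R^N$ take
\[
a(u,v)=u^\top Y^{-1}v,\qquad a_i(u,v)=u_iv_i .
\]
Then $\sum_ia_i\preceq a$. Write $t=\one+z$ with $|z_i|\le\frac12$, and let $Z=\operatorname{diag}(z)$. The source $Y^{-1}\one$ produces the solution of
\[
u+YZu=\one .
\]
Use the $r=N$ detectors $Y^{-1}e_j$. Up to an additive constant, the $j$-th reading is $-z_ju_j$. Hence $\bfH=\Id$ and $\kappa_{[N]}=N$.

Let $|\Lambda|\ge1+32\sqrt N$, fix $i\in\Lambda$, and put $D=\Lambda\setminus\{i\}$. For $0\le s\le\frac12$, set $z_l=s\sign U_{il}$ on $D$ and $z_l=0$ elsewhere. The restriction $u_D$ solves $u_D+Y_{DD}Z_{DD}u_D=\one$, and $\|Y_{DD}Z_{DD}\|\le\frac3{16}$. Therefore $\|u_D-\one\|\le\frac12\sqrt{|D|}$, so $\sum_{l\in D}u_l\ge|D|/2$. It follows that
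\[
u_i=1-\frac{s}{8\sqrt N}\sum_{l\in D}u_l\le1-\frac{s|D|}{16\sqrt N}.
\]
Thus $u_i=1$ at $s=0$ and $u_i\le0$ at $s=\frac12$, and $u_i=0$ for some $s$ in between. For that $s$, the same vector $u$ solves the system for every value of $z_i$. So no mask of this size is globally identifiable.

\end{document}
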